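# Matched Triple-Differences with Smooth Trends: The Limits of Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a triple-differences design estimate the average treatment effect on the treated (ATT) when parallel gaps hold only given $q$ continuous covariates? We assume that the covariate densities are bounded above and below, that outcome trends have smoothness $1\le\alpha<q/2$, and that the conditional effect has smoothness $\gamma\ge\alpha$. With $\bar\gamma=\min(\gamma,q/2)$, we construct a matching estimator whose error is, up to a logarithm,
$$n^{-s/q},\qquad s=\alpha+\frac{\bar\gamma-\alpha}{1+3\bar\gamma}.$$
For worst-case risk conditional on the covariates, this exponent is optimal for every $\alpha$ and $\gamma$. For ordinary minimax risk, it is optimal whenever $\alpha\le7/3$, which includes twice differentiable trends in every dimension. Two consequences hold for ordinary risk whenever $\gamma>\alpha$. Triple-differences is harder than difference-in-differences by a power of $n$, and every estimator that leaves the treated subgroup unweighted loses a power of $n$.

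## 1 Introduction

A triple-differences (DDD) design compares one treated subgroup with three untreated subgroups. Liu (2026) shows that the usual three-way fixed effects regressions fail to adjust this comparison for covariates, and proposes matching each untreated subgroup to the treated one. The resulting estimators are asymptotically normal around a bias term, which can be removed when the outcome trends are smooth enough relative to the number of covariates.

That analysis leaves three questions open. When the bias cannot be removed, is the fault in the estimator or in the design? Can homogeneity of the treatment effect make up for rough trends? Does the third difference cost only a constant in variance, or does it change the rate of convergence?

We answer these questions without assuming any smoothness of the covariate densities. For $\kappa\ge1$, define
$$s_\kappa=\alpha+\frac{\bar\gamma-\alpha}{1+\kappa\bar\gamma}.\tag{1}$$
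Difference-in-differences (DiD) admits the rate $n^{-s_1/q}$ and DDD admits $n^{-s_3/q}$, up to logarithms. Our lower bounds match the DDD exponent for every $\alpha$ under conditional risk, and for $\alpha\le7/3$ under ordinary risk. Since $s_3<\alpha+1/3$, even knowing that the effect is constant is then worth less than a third of a derivative of the trends. Table 1 gives the exponents for a constant effect.

| | Treated subgroup unweighted (at best) | DDD | DiD |
|---|---|---|---|
| General | $\alpha/q$ | $(3\alpha+1)/(3q+2)$ | $(\alpha+1)/(q+2)$ |
| $q=5,\ \alpha=2$ | $2/5$ | $7/17$ | $3/7$ |
| $q=10,\ \alpha=2$ | $1/5$ | $7/32$ | $1/4$ |

*Table 1: Exponents $e$ in the error rate $n^{-e}$.*

The lower bounds are the main contribution. Differentiable trends can be extrapolated, so many arrangements of units besides close quadruples carry information about the effect. Nearly collinear units are one example. A lower bound has to account for all such arrangements. We do so by splitting a treatment effect into four smooth functions, each vanishing at the sampled covariates of one subgroup.

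For $\alpha>7/3$, which requires $q\ge5$, we do not determine the ordinary minimax exponent. We show that it lies between $s_3/q$ and $s_2/q$, which is enough to separate DDD from DiD.

### 1.1 Related Literature and Contribution

The results bear on three literatures. The first concerns DDD with covariates. Olden and Møen (2022) formalize the design. Leventer (2025) and Ortiz-Villavicencio and Sant'Anna (2025) give weighting and doubly robust estimators, and Liu (2026) gives matching estimators. We study the regime in which uniform root-$n$ estimation is impossible.

The second concerns matching bias. Abadie and Imbens (2006, 2011) identify the bias and correct it by regression. Viel, Truquet and Yamane (2025) sharpen its order under Lipschitz densities. Armstrong and Kolesár (2021) optimize worst-case performance given the covariates, and our conditional criterion follows theirs.

The third concerns minimax estimation under rough designs. Robins et al. (2008, Section 4) and Gao and Han (2020) gain accuracy by keeping only unusually close pairs. Kennedy et al. (2024) and Hou and Li (2026) study smooth conditional effects with two groups. The closest work is Aronow and Lopatto (2026), who settle the differentiable case of Robins's variance estimation problem. We borrow their correction of a close pair by a polynomial fitted at a coarser scale, for which they also acknowledge a similar construction by Dobriban. We also borrow their use of cardinal polynomials, overlapping blocks and product representations to match moments.

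Those papers treat pairs. The new steps here are the four-subgroup interpolation bounds of Lemmas 1 and 2, and a short construction in Lemma 3 that turns such a bound into priors. Extrapolating moments by a signed measure is a standard device (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 sets up the problem, Section 3 states the lower bounds, Section 4 gives the estimator, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup, Estimand, and Identification

### 2.1 Motivating Example

Cai (2016) studies insurance offered to tobacco households in one county. County shocks and industry shocks may both depend on household characteristics in complicated ways. A researcher may still believe that the effect of insurance varies little across households. We represent this belief by allowing the effect to be smoother than the trends.

### 2.2 Econometric Setup

Let $G$ indicate exposure and $S$ eligibility. Fix an event time, and let $\Delta Y$ be the outcome change since the last pre-treatment period. Label the subgroups $(G,S)=(1,1),(0,1),(1,0),(0,0)$ by $k=1,2,3,4$. Put $Z=(-1)^{G+S}\Delta Y$ and $\mu_k(x)=E[Z\mid k,X=x]$. Let $f_k$ be the probability of subgroup $k$ times its covariate density.

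Under no anticipation, overlap and conditional parallel gaps, the conditional effect and the ATT are (Liu, 2026, Theorem 1)
$$\tau(x)=\sum_{k=1}^4\mu_k(x),\qquad \theta=\frac{\int\tau f_1}{\int f_1}.$$
Parallel gaps does not restrict the law of $(X,k,Z)$, because one can take $\Delta Y(0)=\Delta Y-\tau(X)$ for treated units.

Write $\|\cdot\|_\alpha$ for the Hölder norm, based on derivatives up to order $\lceil\alpha\rceil-1$. Thus $\alpha=1$ means Lipschitz and $\alpha=2$ means a Lipschitz gradient. Fix $1\le\alpha<q/2$, $\gamma\ge\alpha$, $L>0$, $\bar\sigma\ge1$ and $0<\underline f<1/4<\bar f$.

**Assumption 1 (Sampling and Overlap).** The observations $(X_i,k_i,Z_i)$, $i\le n$, are i.i.d., $X_i\in[0,1]^q$, and $\underline f\le f_k\le\bar f$ for every $k$.

**Assumption 2 (Smoothness).** $\|\mu_k\|_\alpha\le L$ for every $k$, $\|\tau\|_\gamma\le L$, and $\mathrm{Var}(Z\mid k,X)\le\bar\sigma^2$.

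Let $\mathcal D=(X_i,k_i)_{i\le n}$. The ordinary and conditional worst-case risks are
$$R_n(\hat\theta)=\sup_{f,\,P_Z}E|\hat\theta-\theta|,\qquad R_n^c(\hat\theta)=\sup_fE\Big[\sup_{P_Z}E\big(|\hat\theta-\theta|\,\big|\,\mathcal D\big)\Big].$$
Here $f$ ranges over Assumption 1, and the conditional outcome law $P_Z$ ranges over Assumption 2. Clearly $R_n\le R_n^c$.

## 3 Diagnosis of Covariate Adjustment

### 3.1 Lower Bounds for All Estimators

**Theorem 1.** Let $\kappa=\max\{2,\min(3,7/\alpha)\}$. For every $\epsilon>0$ and all large $n$,
$$\inf_{\hat\theta}R_n(\hat\theta)\ge n^{-s_\kappa/q-\epsilon}.$$
In particular, $\kappa=3$ when $\alpha\le7/3$. If $\gamma\ge q/2$, the bound holds even when $\tau(x)$ is known to be constant.

**Theorem 2.** For every $1\le\alpha<q/2$, every $\epsilon>0$ and all large $n$,
$$\inf_{\hat\theta}R_n^c(\hat\theta)\ge n^{-s_3/q-\epsilon}.$$
This holds even when $f_k\equiv1/4$ is known. If $\gamma\ge q/2$, it holds even when $\tau(x)$ is known to be constant.

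Since $s_\kappa<q/2$, no estimator is uniformly root-$n$ consistent. This applies to Lipschitz trends with three or more covariates, and to twice differentiable trends with five or more.

**Remark 3.1.** Liu (2026) also requires continuous densities. This does not affect Theorem 1. Every admissible $f$ is an $L^1$ limit of continuous admissible densities, and the risk of an estimator truncated to $[-L,L]$ is continuous along such limits.

### 3.2 Leaving the Treated Subgroup Unweighted

**Corollary 1.** Suppose $\hat\theta$ is the treated sample mean of $Z$ plus a statistic that does not use treated outcomes. For every $\epsilon>0$ and all large $n$, its worst-case ordinary risk is at least $n^{-\alpha/q-\epsilon}$, even over laws with $\tau(x)\equiv0$.

The corollary covers all the matching estimators of Liu (2026), with or without bias correction. Unit weights on the treated are a natural way to target the ATT, but they prevent an estimator from using smoothness of the effect.

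## 4 Matched Quadruples: Estimation and Rates

### 4.1 Estimation

Fix small disjoint dyadic subcubes of $[0,1]^q$, called *node boxes*, near the points of a tensor grid with $q+1$ points per axis. Make them small enough that interpolation by polynomials of degree at most $q$ in each coordinate is uniformly bounded, whichever point is chosen in each box. Rescaling gives node boxes in any cube.

Choose dyadic side lengths $h\le\ell\le H$ with
$$h\asymp n^{-1/q}\rho_n,\qquad \ell\asymp(C_1\log n/n)^{1/q},\qquad H\asymp\ell\rho_n^{-3},\qquad \rho_n=n^{-(s_3-\alpha)/q},$$
where $C_1$ is a large constant. Call a dyadic $h$-cube *complete* if it contains a unit from each subgroup. The estimator has three steps.

1. In each $\ell$-cube and for each $k$, pick one subgroup-$k$ unit in each node box. Let $\hat\mu_k$ interpolate their outcomes.
2. In each node box of each $H$-cube, pick one complete $h$-cube, and pick units $i_1,\dots,i_4$ in it from the four subgroups. Attach to $X_{i_1}$ the contrast
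$$Z^*=\sum_{k=1}^4\big[Z_{i_k}+\hat\mu_k(X_{i_1})-\hat\mu_k(X_{i_k})\big].$$
3. In each $H$-cube, let $\hat\tau$ interpolate these contrasts. Let $\hat\theta$ be the average of $\hat\tau(X_i)$ over all treated units.

All selections depend only on $\mathcal D$. If a selection is impossible, set $\hat\theta=0$.

### 4.2 Asymptotic Theory

**Theorem 3.** Under Assumptions 1 and 2, $R_n^c(\hat\theta)\le Cn^{-s_3/q}\log n$.

Together, Theorems 1–3 give
$$\inf_{\hat\theta}R_n^c=n^{-s_3/q+o(1)}\ \text{ for all }\alpha,\qquad \inf_{\hat\theta}R_n=n^{-s_3/q+o(1)}\ \text{ for }\alpha\le7/3.$$

For comparison, consider DiD under the same smoothness assumptions, with two subgroups whose densities are bounded above and below and with $\tau=\mu_1+\mu_2$.

**Corollary 2.** The DiD minimax risk is at most $Cn^{-s_1/q}\log n$. Hence, whenever $\gamma>\alpha$, the ratio of the ordinary minimax risks of DDD and DiD grows at least as a positive power of $n$.

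## 5 Conclusion

With rough covariate densities, the third difference affects the rate of convergence. A smooth effect helps less in DDD than in DiD, and it helps only if treated units are reweighted. Corrected quadruples attain the best exponent under conditional risk, and under ordinary risk for $\alpha\le7/3$.

The ordinary exponent for $\alpha>7/3$ remains open, and we do not claim that it equals the conditional one. Our bounds also leave subpolynomial factors undetermined, and the estimator requires knowledge of $\alpha$ and $\gamma$.

# Appendix

## A Auxiliary Lemmas

Constants $c,C>0$ may change between lines and never depend on $n$ or $\rho$. For signed measures, $\|\cdot\|$ is the total variation norm. Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$.

A *configuration* $U$ is a finite list of labelled points $u_i=(x_i,k_i)$ with $x_i\in[0,1]^q$. Its points with label $k$ form $U_k$. For a function $\varphi$ of a labelled point, write $\varphi^U=\prod_i\varphi(u_i)$. An $\mathbb R^4$-valued function $g$ *hides a unit effect at $U$* if
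$$\sum_kg_k\equiv1\qquad\text{and}\qquad g_{k_i}(x_i)=0\ \text{ for all }i.$$
Let $N(U)$ be the infimum of $\|g\|_\alpha$ over such $g$.

**Lemma 1.** For fixed labels and independent uniform points, $E\,N(U)^p<\infty$ for every $0<p<3q$.

**Lemma 2.** Fix an integer $D$, let $\kappa$ be as in Theorem 1, and let $0<\rho<1/4$. For configurations with at most $D$ points, there are functions $g^U$ on the unit cube and numbers $b(U)\in[0,1]$ with the following properties, where $A_\rho=C\log^C(1/\rho)$.

1. $\sum_kg^U_k\equiv1$ and $|g^U_{k_i}(x_i)|\le\mathbf 1\{b(U)=1\}$.
2. $b(U)=0$ if $|U|\le1$. For fixed labels, the set $\{b>0\}$ has volume at most $A_\rho\rho^{\kappa q}$.
3. There are signed measures with $\|\nu_0\|\le A_\rho$ and $\|\nu_1\|\le A_\rho/\rho$ such that
$$b(U)=\int\varphi^U\,d\nu_0(\varphi),\qquad g^U-e_1=\int V\varphi^U\,d\nu_1(V,\varphi).$$
On their supports, $|\varphi|\le1$, $\|V\|_\alpha\le1$ and $\sum_kV_k\equiv0$.

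**Scales for the lower bounds.** These replace the scales of Section 4. Fix a small $\eta\in(0,1)$. Take $\kappa$ as in Theorem 1, or $\kappa=3$ for Theorem 2, and set
$$\rho_n=n^{-(s_\kappa-\alpha)/q},\quad \rho=\rho_nn^{-\eta},\quad \ell=n^{-(1+\eta)/q},\quad \delta=\ell^\alpha\rho\,n^{-\eta},$$
$$H=1/\lceil n^{1/q}\rho_n^\kappa\rceil,\qquad D=\lceil10/\eta\rceil.$$
By (1),
$$nH^q\rho_n^{\kappa q}\asymp1,\qquad H^{\bar\gamma}\asymp n^{-s_\kappa/q},\qquad \delta=n^{-s_\kappa/q-O(\eta)}=o(H^{\bar\gamma}),\qquad \ell=o(H).\tag{2}$$

Take the $J=2^q$ grids of cubes of side $\ell$ obtained by half-side shifts. Call these cubes *blocks*. Let $\sum_B\Phi_B=1$ be a smooth partition of unity made of rescaled copies of one function, with $\Phi_B$ supported in $B$. Lemmas 1 and 2 apply to a block after rescaling. Also partition $[0,1]^q$ into cubes $Q$ of side $H$, and let $\Psi_Q$ be a rescaled nonnegative smooth bump supported in the middle half of $Q$.

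**Lemma 3.** Fix $c_0\in(0,1)$, and let $\psi$ be $\Phi_B$ or $\Phi_B\Psi_Q$. For large $n$, there are $z_0\in[(\log n)^{-C},1]$ and probability laws $\pi_{\sigma,z}$, indexed by $\sigma\in\{0,1\}$ and $z\in[0,z_0]$ and affine in $z$, on pairs $(\varphi,m)$ satisfying
$$|\varphi-1|\le c_0,\qquad \operatorname{supp}m\subset B,\qquad \|m\|_\alpha\le C/\log n,\qquad \sum_km_k=\sigma\delta\psi.$$
For every configuration $U$ in $B$ with $|U|\le D$, and every polynomial $F$ of degree at most $D$ in the values $m_{k_i}(x_i)$,
$$\int\varphi^UF(m)\,d\pi_{\sigma,z}=(1-zb(U))\int\varphi^UF(m+\sigma\delta\psi g^U)\,d\pi'+\int\varphi^UF(m+\sigma\delta\psi e_1)\,d\pi''.\tag{3}$$
The positive measures $\pi'$ and $\pi''$ do not depend on $(\sigma,z)$. Their masses are at most $1$ and $n^{-10}$, and the displayed constraints hold on their supports with $\sigma=0$.

## B Proof of Theorems

### Proof of Theorem 1

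**Step 1: A Poisson experiment.** Give each block a pair $(\varphi_B,m_B)$, and put
$$f_k(x)=\tfrac14\prod_{B\ni x}\varphi_B(x,k),\qquad \mu=\sum_Bm_B,\qquad p(x,k,y)=f_k(x)(1+y\mu_k(x)),$$
where $y=\pm1$ is the outcome. Blocks have bounded overlap, so $\|\mu\|_\alpha=o(1)$. For small $c_0$, the normalized densities satisfy Assumption 1. Normalization does not change $\theta$.

Observe a Poisson process with intensity $np$ for $x\in[0,1]^q$. Its total intensity is close to $2n$, so it has at least $n$ points with probability tending to one. Given their number, the points are i.i.d. from the normalized law. Any estimator can therefore be applied to $n$ of them chosen at random.

It suffices to construct two priors on the model whose data laws are $o(1)$ apart, and under which $\theta$ lies within $o_p(\Delta)$ of two values separated by $\Delta\ge\delta(\log n)^{-C}$. An estimator with risk $o(\Delta)$ would distinguish these priors. The theorem then follows from (2) by taking $\eta$ small.

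**Step 2: One block.** Fix the pairs in all grids except that of $B$. Let $P_{\sigma,z}$ be the law of the process in $B$ when its pair has law $\pi_{\sigma,z}$. Extend it affinely to all $z$ as a signed measure.

For $o=(o_1,\dots,o_r)$ with $o_i=(x_i,k_i,y_i)$, let $M(o)=E\prod_ip(o_i)$. Relative to $(n^r/r!)\,do$, the process has density
$$j(o)=E\Big[e^{-n\int_Bp}\prod_ip(o_i)\Big]=\sum_{t\ge0}\frac{(-n)^t}{t!}\int M(o,o'_1,\dots,o'_t)\,do'.$$
For $z\in[0,z_0]$ we have $j(o)\ge c^{r+1}$, because $n\ell^q\le1$. The triangle and Cauchy–Schwarz inequalities give
$$\|P-P'\|\le\sum_r\frac{(2n)^r}{r!}\int|M-M'|,\qquad \mathrm{Hel}^2(P,P')\le C\sum_r\frac{(Cn)^r}{r!}\int|M-M'|^2.$$
The first bound also holds for the signed extensions.

Up to bounded fixed factors, $M$ is the left side of (3), with $F$ a product of $r$ bounded affine terms. For $r\le D$, Lemma 2(1) gives three estimates:

- $|M_{1,0}-M_{0,0}|\le C\delta\mathbf 1\{b>0\}+Cn^{-10}$.
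- $|\partial_zM_{\sigma,z}|\le Cb$.
- $|M_{1,1}-M_{0,1}|\le Cn^{-10}$, since either $b=1$ or $g^U$ vanishes at every labelled point.

For $r>D$, all three quantities are at most $C^r/z_0$, and $(n\ell^q)^D\le n^{-10}$. Put $v=A_\rho\rho^{\kappa q}$. Lemma 2(2) yields, uniformly in the fixed pairs,
$$\mathrm{Hel}^2(P_{1,0},P_{0,0})\le C(n\ell^q\delta^2v+n^{-9}),\tag{4}$$
$$\|\partial_zP_{\sigma,z}\|\le C(n\ell^qv+n^{-9}),\qquad \|P_{1,1}-P_{0,1}\|\le Cn^{-9}.\tag{5}$$
There are $O(\ell^{-q})=O(n^2)$ blocks, and $nH^qv=o(n^{-\eta})$ by (2).

**Step 3: The case $\gamma\ge q/2$.** Take $\psi=\Phi_B$ and draw the blocks independently from $\pi_{\sigma,0}$. Then $\tau\equiv\sigma\delta$.

Change $\sigma$ from $0$ to $1$ one grid at a time. Given the other grids, the processes in the blocks of the changing grid are independent. By (4), each change has squared Hellinger distance at most $Cn\delta^2v+O(n^{-7})$. This tends to zero because $\delta^2=o(H^q)$. There are only $J$ changes, so Step 1 applies with $\Delta=\delta$.

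**Step 4: The case $\gamma<q/2$.** Lagrange extrapolation from $D+1$ equally spaced points of $[0,z_0]$ gives a signed measure $\lambda$ such that $\int w\,d\lambda=w(1)$ for every polynomial $w$ of degree at most $D$. Put $\Lambda=\lambda^{\otimes J}$. It has total mass one, and $\|\Lambda\|\le(\log n)^C$.

Independently for each $Q$, draw $\mathbf z=(z_1,\dots,z_J)$ from $|\Lambda|/\|\Lambda\|$. Under the prior $\pm$, set $\sigma=\mathbf 1\{\pm\Lambda(\{\mathbf z\})>0\}$. Draw the blocks of grid $j$ that meet $\operatorname{supp}\Psi_Q$ independently from $\pi_{\sigma,z_j}$, with $\psi=\Phi_B\Psi_Q$. These blocks lie in $Q$. All remaining blocks receive the pair $(1,0)$. On $Q$ we have $\tau=\sigma\delta\Psi_Q$, so $\|\tau\|_\gamma\le C\delta H^{-\gamma}=o(1)$.

Let $P^Q_{\sigma,\mathbf z}$ be the law of the process in $Q$ given $(\sigma,\mathbf z)$. The two data laws on $Q$ differ by
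$$\|\Lambda\|^{-1}\int(P^Q_{1,\mathbf z}-P^Q_{0,\mathbf z})\,d\Lambda(\mathbf z).$$
Telescope over grids and condition on the pairs in the other grids. It is then enough to bound the norm of
$$\int\Big(\bigotimes_BP_{1,z}-\bigotimes_BP_{0,z}\Big)d\lambda(z),\tag{6}$$
where $B$ runs over the drawn blocks of one grid in $Q$.

By (5), $\sum_B\|\partial_zP_{\sigma,z}\|\le n^{-\eta}$. Each product in (6) is therefore a polynomial in $z$ whose coefficient of $z^t$ has norm at most $n^{-\eta t}$. Its $\lambda$-integral differs from its value at $1$ by at most $C\|\lambda\|n^{-\eta D}$. By (5) again, the two values at $1$ differ by $O(n^{-7})$. Summing over the $O(n)$ independent cubes $Q$ shows that the full data laws are $o(1)$ apart.

It remains to separate $\theta$. Apply (3) with $F=1$ and $|U|=1$. Since grids are conditionally independent, $E[f_1(x)\mid\sigma,\mathbf z]$ does not depend on $(\sigma,\mathbf z)$. Also, $E_+\sigma-E_-\sigma=1/\|\Lambda\|$. Thus $\int f_1$ has the same mean under both priors, while the means of $\int\tau f_1$ differ by at least $c\delta/\|\Lambda\|$.

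By independence across cubes, these integrals have standard deviations $O(H^{q/2})$ and $O(\delta H^{q/2})$. Since $H\le n^{-c}$, Step 1 applies with $\Delta\asymp\delta/\|\Lambda\|$. ∎

### Proof of Theorem 2

Take $f_k\equiv1/4$, $\kappa=3$ and outcomes in $\{-1,1\}$. Call a block *bad* if it has more than $D$ points, or if its rescaled configuration has $N>1/\rho$.

Given their number and labels, the points in a block are independent and uniform. For blocks on the boundary, the probability of each set of configurations with $r$ points is still at most $(n\ell^q)^r$ times its rescaled volume. Empty blocks are not bad. Lemma 1 with $p=3q-\eta$ and Markov's inequality therefore bound the expected number of bad blocks by
$$Cn\rho^{3q-\eta}+O(n^{-8})=o(H^{-q}).$$
With probability tending to one, no block has more than $D$ points.

In each block that is not bad, choose $g^B$ hiding a unit effect, with rescaled norm at most $2/\rho$. In bad blocks put $g^B=e_1$. Given $\mathcal D$, compare $\mu=0$ with
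$$\mu=\delta\Psi\sum_B\Phi_Bg^B,\qquad\text{for which}\qquad \tau=\delta\Psi.$$
For both choices of $\Psi$ below, $\|\mu\|_\alpha\le C\delta\ell^{-\alpha}/\rho=o(1)$.

If $\gamma\ge q/2$, take $\Psi=1$. The mean $\mu_{k_i}(X_i)$ is at most $\delta$ in absolute value, and it is zero for all but $o_p(H^{-q})$ units. The squared Hellinger distance between the two conditional outcome laws is $o_p(\delta^2H^{-q})=o_p(1)$.

If $\gamma<q/2$, let $\Psi$ be the sum of $\Psi_Q$ over cubes that meet no bad block. These form a fraction $1-o_p(1)$ of all cubes, and $\|\tau\|_\gamma=o(1)$. The two conditional outcome laws are identical.

In both cases the two ATTs differ by at least $c\delta$ with probability tending to one. Hence $R_n^c\ge c\delta$, and (2) finishes the proof. ∎

### Proof of Theorem 3

Except with exponentially small probability, the sample contains a Poisson sample of mean size $n/2$. In that sample, the $h$-cubes are complete independently, each with probability at least $c\rho_n^{4q}$. A node box of an $H$-cube thus has no complete cube with probability at most
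$$\exp\{-c(H/h)^q\rho_n^{4q}\}\le n^{-cC_1}.$$
The same bound holds for a node box of an $\ell$-cube missing a subgroup. For large $C_1$, a union bound and Chernoff's inequality show that, with probability $1-O(1/n)$, all selections are possible and each $H$-cube contains at most a fraction $CH^q$ of the treated units. If a selection fails, the error is at most $L$.

Suppose all selections are possible. On an $\ell$-cube, the Taylor remainder of $\mu_k$ has size $O(\ell^\alpha)$ and Lipschitz constant $O(\ell^{\alpha-1})$. The same is true of its interpolant. Interpolation reproduces the Taylor polynomial, so $\mu_k-E[\hat\mu_k\mid\mathcal D]$ has Lipschitz constant $O(\ell^{\alpha-1})$ there. Consequently
$$|E[Z^*\mid\mathcal D]-\tau(X_{i_1})|\le C\ell^{\alpha-1}h,\qquad \sup_x|E[\hat\tau(x)\mid\mathcal D]-\tau(x)|\le C(\ell^{\alpha-1}h+H^{\bar\gamma}).$$

On each $H$-cube, $\hat\tau$ combines boundedly many outcomes from that cube with bounded coefficients. Thus $\mathrm{Var}(\hat\theta\mid\mathcal D)$ is always bounded, and it is at most $CH^q$ on the event above.

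Finally, we compare the treated sample average of $\tau$ with $\theta$, uniformly in $\tau$. Approximate $\tau$ by piecewise Taylor polynomials on dyadic cubes. The increment at level $j$ has $O(2^{jq})$ coefficients of size $O(2^{-j\bar\gamma})$ in a bounded local basis. Each basis function has expected empirical error $O((2^{-jq}/n)^{1/2})$. Sum up to $2^{jq}\asymp n$, where the approximation error is $O(n^{-\bar\gamma/q})$. The expected uniform error is $O(n^{-\bar\gamma/q}\log n)$.

Combining these bounds,
$$R_n^c\le C\big(\ell^{\alpha-1}h+H^{\bar\gamma}+H^{q/2}+n^{-\bar\gamma/q}\log n\big)\le Cn^{-s_3/q}\log n.\qquad∎$$

### Proofs of the Corollaries

For Corollary 1, take a law in the model with $\gamma=\alpha$ and radius $L/3$. Subtract $\tau(X_i)$ from each treated outcome. The new law has zero effect and satisfies Assumption 2 with radius $L$. The estimator changes by the treated average of $\tau(X_i)$, which is within $O(n^{-1/2})$ of $\theta$ in mean. Its risk under the original law is therefore at most its worst risk over zero-effect laws plus $O(n^{-1/2})$. Now apply Theorem 1 with $\gamma=\alpha$, where $s_\kappa=\alpha$.

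For Corollary 2, repeat the proof of Theorem 3 with pairs, taking $\rho_n=n^{-(s_1-\alpha)/q}$ and $H\asymp\ell/\rho_n$. A cube is now complete with probability at least $c\rho_n^{2q}$, and nothing else changes. If $\gamma>\alpha$, then $s_1>s_2\ge s_\kappa$, so Theorem 1 gives the claim. ∎

## C Proof of Lemmas

For $x\ne z$, let
$$a_{x,z}(y)=1+\frac{(y-x)\cdot(x-z)}{|x-z|^2}.$$
This affine function equals $1$ at $x$ and $0$ at $z$.

### Proof of Lemma 1

We may assume $2q<p<3q$. We may also assume that no $U_k$ is empty, since otherwise $g=e_k$ works.

**Step 1: Reduction to two subgroups.** For $x\in U_a$ and $k\ne a$, let $N_k(x)$ be the infimum of the $\alpha$-norms of functions equal to $1$ at $x$ and $0$ on the rest of $U_a\cup U_k$. Choose such a function $w_x$ and a partner $k(x)$ for each $x\in U_a$. Then
$$g=e_a+\sum_{x\in U_a}w_x\,(e_{k(x)}-e_a)\tag{7}$$
hides a unit effect. Hence each $U_a$ contains a point $x_a$ with $N\le CN_k(x_a)$ for all $k\ne a$.

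Sum over the finitely many choices of these four *anchors*. It suffices to bound $E\prod_{a<k}W_{ak}^{p/6}$, where $W_{ak}=\{N_k(x_a)N_a(x_k)\}^{1/2}$.

The six pairs of subgroups split into three perfect matchings. Given the anchors, the two factors in each matching are independent. With $u=p/2$, Hölder's inequality bounds the conditional expectation by $\prod_{a<k}E[W_{ak}^u\mid x_a,x_k]^{1/3}$. We will prove
$$E[W_{ak}^u\mid x_a,x_k]\le C|x_a-x_k|^{-u}.\tag{8}$$
This leaves $E\prod_{a<k}|x_a-x_k|^{-p/6}$. The six edges split into the paths $1234$ and $3142$. By Cauchy–Schwarz and integration along each path, the expectation is finite because $p/3<q$.

**Step 2: Interpolation.** Call the two anchors $x,x'$ and put $d=|x-x'|$. For each other point $z_j$ of the two subgroups, let $r_j$ and $\omega_j$ be its distance and unit direction from the nearer anchor. Order the points so that $r_1\le r_2\le\cdots$.

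Put $R=r_q$ if there are at least $q$ such points, and $R=\sqrt q$ otherwise. A bump supported in the open ball of radius $R$ around either anchor vanishes at every $z_j$ with $j\ge q$. From now on, $j$ ranges over the remaining indices. Define
$$d'=\min(d,R),\quad \tilde r_j=\max(r_j,d'),\quad \omega_0=\frac{x'-x}{d},\quad \varepsilon_j=\operatorname{dist}\big(\omega_j,\operatorname{span}(\omega_0,\dots,\omega_{j-1})\big).$$

Accept $j$ if $\varepsilon_j\ge\tilde r_j/R$. A single affine function $1-v\cdot(y-x)$ can vanish at $x'$ and at all accepted points. It needs $v\cdot\omega_0=1/d$, together with $v\cdot\omega_j=1/r_j$ or $0$ according as $z_j$ is nearer to $x$ or to $x'$. These unit vectors span a parallelepiped of volume at least $\prod_{\text{accepted}}\varepsilon_j$. The least-norm solution is therefore at most a constant times the largest right side divided by that volume.

For each rejected point, multiply by $a_{x,z_j}$. Then multiply by the bump around $x$. The $\alpha$-norm of the result is at most $CR^{-\alpha}$ times the product of $1+R|\text{gradient}|$ over the affine factors. If $z_j$ is nearer to $x'$, then $|z_j-x|\ge\tilde r_j/2$. It follows that
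$$N_k(x)\le CR^{-\alpha}\,\frac R{d'}\prod_{z_j\text{ nearer }x}\frac{\tilde r_j}{r_j}\ \prod_j\min\Big(\frac1{\varepsilon_j},\frac R{\tilde r_j}\Big).$$
The same construction applies at $x'$. Taking the geometric mean and using $R/d'\le C/d$ gives
$$W_{ak}\le\frac{C}{d}R^{-\alpha}\prod_j\Big(\frac{\tilde r_j}{r_j}\Big)^{1/2}\min\Big(\frac1{\varepsilon_j},\frac R{\tilde r_j}\Big).\tag{9}$$

**Step 3: Integration.** Sum over orderings and nearer anchors. Use polar coordinates, and let each $\omega_j$ range over the whole sphere. Given the earlier directions, the set $\{\varepsilon_j<\varepsilon\}$ has spherical measure at most $C\varepsilon^{q-j}$. Integrating the directions in reverse order replaces the $u$th power of the $j$th minimum in (9) by at most $C(R/\tilde r_j)^{u-q+j}$.

The numbers $\log(R/\tilde r_j)$ are nonnegative and nonincreasing, and the indices $j$ have average at most $q/2$. Chebyshev's sum inequality gives
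$$\prod_j(R/\tilde r_j)^j\le\prod_j(R/\tilde r_j)^{q/2}.$$
Since $u/2\le u-q/2$, the remaining integrand is at most
$$Cd^{-u}R^{-\alpha u}\prod_j(R/r_j)^{u-q/2}.$$
As $u-q/2<q$, each integral against $r_j^{q-1}dr_j$ on $(0,R)$ contributes $CR^q$. If $R=\sqrt q$, this proves (8). Otherwise the last integral is $\int_0^{\sqrt q}R^{q^2-\alpha u-1}dR$, which is finite because $\alpha u<3q^2/4$. ∎

### Proof of Lemma 2

Fix the labels and an ordering of the points, and write $\mathbf x=(x_i)$. For a function $w(y;\mathbf x)$ on the product of unit cubes, let
$$[w]=\inf\int(1+|\zeta|)^\alpha\,d|\nu|(\zeta,\xi),$$
where the infimum is over complex measures with $w=\int e^{i(\zeta\cdot y+\xi\cdot\mathbf x)}d\nu$. This norm is submultiplicative. Fourier inversion gives the following fact.

> **(F)** A fixed smooth, compactly supported function of $(y-x_i)/r_0$, with $r_0\le C$, and of arbitrarily rescaled differences $x_j-x_{j'}$ has norm $O(r_0^{-\alpha})$. If $y$ does not appear, its norm is $O(1)$.

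**Step 1: Types.** Let $\chi$ be smooth and radially nonincreasing, equal to one on the unit ball and zero outside the ball of radius two. Decompose each difference $x_i-x_j$ using the dyadic partition of unity generated by $\chi$, stopping with a last piece $\chi(2^{t}\,\cdot)$ at $2^{-t}\asymp\rho^3$.

Multiplying over pairs gives a partition $\sum_T\chi_T(\mathbf x)=1$ into at most $A_\rho$ *types*, with $[\chi_T]\le C$. If a type uses no last piece, each distance varies by at most a factor of four on its support.

Suppose first that $\kappa=\min(3,7/\alpha)$. Let $r$ be the smallest diameter of a set of eight points, truncated at one, with $r=1$ if there are fewer than eight points. Define
$$d_{ik}=\prod_{j:\,k_j=k}\min(1,|x_i-x_j|/r),\qquad N^*=r^{-\alpha}\max_i\min_{k\ne k_i}d_{ik}^{-1}.$$
Call a type *bad* if it uses a last piece, or if $N^*>1/\rho$ somewhere on its support. Let $b$ be the sum of $\chi_T$ over types whose supports meet the support of a bad type. Then $[b]\le A_\rho$, and $b=1$ on every bad type. Moreover, $b$ does not depend on the ordering of the labelled points, and it vanishes for a single point. For the empty configuration set $b=0$ and $g=e_1$.

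**Step 2: Volume.** On $\{b>0\}$, either some distance is $O(\rho^3)$ or $N^*\ge c/\rho$. The first event has volume $O(\rho^{3q})$. On the second, some $i$ satisfies
$$r^{3\alpha}\prod_{k\ne k_i}d_{ik}\le C\rho^3.$$

Join $x_i$ to all points of other labels at distance less than $r$. If $r<1$, add edges from the eight-point set until this forest has at least seven edges. The product of its edge lengths is at most
$$r^7\prod_{k\ne k_i}d_{ik}\le\Big(r^{3\alpha}\prod_{k\ne k_i}d_{ik}\Big)^{\kappa/3}\le C\rho^\kappa.$$
Integrating along the forest shows that a type containing this configuration and using no last piece has volume $O(\rho^{\kappa q})$. Summing over types proves (2) of the lemma.

**Step 3: Construction on a good type.** Fix a configuration in the type, with its values of $r$ and $d_{ik}$. It has at most $D^2$ distances, so there is $r_0\in[cr,r]$ such that none lies in $[r_0/100,100r_0]$. Being within $r_0/100$ is then an equivalence relation. Each class has at most seven points, by the definition of $r$.

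Thus, in each class $S$, some label $a$ occurs at most once. If it is absent, put $g^S=e_a$ and let $x_S$ be any point of $S$. Otherwise let $x_S=x_i$ be its only point, choose $k\ne a$ maximizing $d_{ik}$, and put
$$g^S=e_a+(e_k-e_a)\prod_{x_j\in S\cap U_k}a_{x_i,x_j}.$$
In either case $g^S$ hides a unit effect at $S$.

Keep these choices of indices throughout the type. The cutoff $\chi((y-x_S)/r_0)$ equals one on $S$ and zero at all other points. Hence
$$g^T=e_1+\sum_S\chi\big((y-x_S)/r_0\big)(g^S-e_1)$$
hides a unit effect everywhere on the type.

Expand the products of affine factors, and insert annular cutoffs in $x_i-x_j$ that equal one on the type. By (F), each class contributes at most $Cr_0^{-\alpha}/d_{ik}$, or $Cr_0^{-\alpha}$ if a label is absent. So $[\chi_Tg^T]\le CN^*\le C/\rho$.

Put $g^T=e_1$ on bad types and $g=\sum_T\chi_Tg^T$. Then (1) of the lemma holds, and $[g]\le A_\rho/\rho$.

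**Step 4: The case $\kappa=2$.** Replace $N^*$ by $\min(N_{12},N_{34})$, where
$$N_{ak}=\max_{x\in U_a}\ \prod_{z\in(U_a\cup U_k)\setminus\{x\}}\max(1,|x-z|^{-1}),$$
with $N_{ak}=1$ if $U_a$ is empty. On a good type, use (7) for the better pair, with $w_x=\prod_za_{x,z}$. Fact (F) with $r_0=\sqrt q$ bounds the norm by $C/\rho$.

If $N^*\ge c/\rho$, there are two disjoint stars, each with product of edge lengths $O(\rho)$. A type containing such a configuration and using no last piece has volume $O(\rho^{2q})$. The rest of Steps 1–3 is unchanged.

**Step 5: Product representation.** Write $g-e_1=\sum_{k\ge2}g_k(e_k-e_1)$, and expand the Fourier representations into sines and cosines. For configurations with $m$ points, this expresses $g-e_1$ as a signed mixture of terms $V\prod_{i\le m}\varphi_i(u_i)$, with total variation at most $A_\rho/\rho$. Here $V$ is as in (3) of the lemma, and $|\varphi_i|\le1$. Each $\varphi_i$ includes the indicator of a label, so that we can sum over label sequences.

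Average $g$ over all orderings of the points. This preserves (1) of the lemma, because $b$ is symmetric. The symmetrized product is $1/m!$ times the coefficient of $t_1\cdots t_m$ in $(\sum_it_i\varphi_i)^U$. That coefficient vanishes unless $|U|=m$.

For polynomials of degree at most $D$, any coefficient is a fixed finite linear combination of values on $[-1/D,1/D]^m$. Summing over $1\le m\le D$ gives $\nu_1$. The same argument gives $\nu_0$. ∎

### Proof of Lemma 3

Rescale $B$ to the unit cube. Consider states $(\varphi,m)$ with $|\varphi-1|\le c_0$ and $\sum_km_k=0$. Put $v^U=\delta\psi(g^U-e_1)$. We construct signed transition kernels $\mathsf A$ and $\mathsf T$ that send $(\varphi,m)$ to $(\tilde\varphi,\tilde m)$ and satisfy
$$\int\tilde\varphi^UF(\tilde m)\,d\mathsf A=\varphi^U\{F(m+v^U)-F(m)\},\qquad \int\tilde\varphi^UF(\tilde m)\,d\mathsf T=b(U)\varphi^UF(m).\tag{10}$$

By Taylor's formula and Lemma 2(3), the first right side equals
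$$\sum_{j=1}^D\frac{\delta^j}{j!}\int(\varphi\varphi_1\cdots\varphi_j)^U\ d^jF(m)[\psi V_1,\dots,\psi V_j]\ d\nu_1^{\otimes j}.$$
Both factors in the integrand can be written as signed mixtures of admissible states.

- Put $a=\ell^\alpha/\log^2n$. The derivative is $a^{-j}$ times the coefficient of $t_1\cdots t_j$ in $F(m+a\psi\sum_it_iV_i)$. That coefficient is a fixed finite combination of values at $t\in[-1,1]^j$.
- If $|w|\le2$, then $w^U$ is the value at $t=1$ of $(1+t(w-1))^U$, a polynomial of degree at most $D$. It is therefore a fixed finite combination of values at $t\in[0,c_0/3]$, where the multiplier is within $c_0$ of one.

This defines $\mathsf A$, with variation at most
$$C\sum_{j=1}^D\big(\delta A_\rho/(\rho a)\big)^j=o(1).$$
It changes $m$ by at most $Ca$ in the rescaled norm. Applying the second construction to $\nu_0$ defines $\mathsf T$, which has variation at most $CA_\rho$ and does not change $m$. Taking $U$ empty and $F=1$ in (10) shows that both kernels have total mass zero.

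It remains to obtain positive measures. Choose $z_0=c/A_\rho$ small enough that the positive kernel
$$\mathsf G=|\mathsf A|+z_0|\mathsf T|+z_0|\mathsf T||\mathsf A|$$
has mass at most $1/2$. Let $\pi_0$ be the point mass at $(1,0)$, put $j_0=\lceil15\log n\rceil$, and define
$$\pi'=\sum_{0\le j<j_0}\mathsf G^j\pi_0,\qquad \pi''=\mathsf G^{j_0}\pi_0.$$
For $\sigma\in\{0,1\}$ and $0\le z\le z_0$,
$$(I-z\mathsf T)(I+\sigma\mathsf A)\pi'+\pi''\ \ge\ \pi'+\pi''-\mathsf G\pi'\ =\ \pi_0\ \ge\ 0.$$
The left side has the same mass as $\pi'+\pi''$, which lies in $[1,2]$. Divide all three measures by this mass. Let $\pi_{\sigma,z}$ be the image of the left side under $m\mapsto m+\sigma\delta\psi e_1$.

Identity (3) follows from (10), and $\pi''$ has mass at most $2^{-j_0}\le n^{-10}$. Every state has rescaled norm at most $C(j_0a+\delta)\le C\ell^\alpha/\log n$. Undoing the rescaling gives $\|m\|_\alpha\le C/\log n$. ∎
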